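\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{\bf The Price of EF1 for Three Agents with\\ Normalized Additive Valuations Is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much social welfare is lost when an allocation of indivisible goods must be envy-free up to one item (EF1) and the valuations are normalized. For three agents with additive values in $\{a,b,0\}$, Kyropoulou and Voudouris bounded the price of EF1 by $1.256$. We show that this bound does not extend to three positive values: the price is then $4/3$. We also prove that nothing worse can happen under additivity, so the price of EF1 for three agents with arbitrary additive valuations is exactly $4/3$. For three agents with subadditive valuations, it is at least $7/4$.
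\end{abstract}

\textbf{Keywords:} Fair division; Price of EF1; Three-valued instances; Auctions

\section{Introduction}
An allocation of indivisible goods that every agent accepts as fair may be far from one that maximizes the total value. For envy-freeness up to one item, a central fairness notion in this area~\cite{survey}, the worst-case loss is understood asymptotically for many agents and exactly for two. For three agents, fine bounds are available when every item is placed in one of three value categories, the lowest of which is worthless~\cite{KV}. We ask how far such bounds extend. We find that they fail once the lowest category may have positive value, and that the resulting instances are already the worst among all additive ones.

\subsection{The General Model}
There is a set $N=[n]$ of agents and a set $M$ of $m$ indivisible items. Agent $i$ has a value $v_i(g)\ge 0$ for each item $g$. Unless stated otherwise, valuations are \emph{additive}, that is, $v_i(S)=\sum_{g\in S}v_i(g)$. They are always \emph{normalized} so that $v_i(M)=1$. An instance is \emph{three-valued} if all item values belong to a common set $\{a,b,c\}$ with $a>b>c\ge0$, and \emph{ternary} if in addition $c=0$.

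An \emph{allocation} $\mathbf A=(A_i)_{i\in N}$ consists of disjoint bundles of items. Its \emph{social welfare} is $\SW(\mathbf A)=\sum_i v_i(A_i)$, and $\OPT$ is the largest social welfare of any allocation. We write $S-g$ for $S\setminus\{g\}$.

\begin{definition}[\cite{Budish,LMMS}]
Agent $i$ is \emph{EF1 towards} agent $j$ if $A_j$ is empty or $v_i(A_i)\ge v_i(A_j-g)$ for some $g\in A_j$. An allocation is \emph{EF1} if this holds for all $i$ and $j$.
\end{definition}

\begin{definition}
The \emph{price of EF1} for a class of instances is the supremum, over the class, of the ratio between $\OPT$ and the largest social welfare of an EF1 allocation.
\end{definition}

For additive valuations, Bei et al.~\cite{Bei} proved that the price of EF1 is $\Omega(\sqrt n)$ and at most $n$, and Barman et al.~\cite{BBS} proved that it is $O(\sqrt n)$, even for subadditive valuations. For two additive agents it equals $8/7$, by a lower bound of Bei et al.~\cite{Bei} and an upper bound of Li et al.~\cite{Li}. For ternary instances, Kyropoulou and Voudouris~\cite{KV} showed that the price is still $\Omega(\sqrt n)$, and gave the value $12/11$ for $n=2$ and the interval $[1.2,1.256]$ for $n=3$. As far as we know, the exact price for general additive valuations has not been determined for any $n\ge3$.

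\subsection{Our Contribution}
Our main result is that, for three agents with normalized additive valuations, \emph{the price of EF1 is exactly $4/3$} (Theorems~\ref{thm:low3} and~\ref{thm:up3}). The lower bound needs only three items and three values $a>b>c>0$. Thus the bound of $1.256$ in~\cite{KV} depends on the lowest value being zero, and allowing more than three values does no further harm. The example belongs to a family that gives a lower bound of $(\sqrt n+1)/2$ for three-valued instances whenever $n\ge4$ is a perfect square (Section~\ref{sec:n}).

Most of the work goes into the upper bound. We design an auction in which the price of an item is capped at an agent's budget, and any further competition for the item takes place through an additive surcharge. The auction leads to an EF1 allocation together with prices that bound the optimal welfare. This allocation achieves the ratio $4/3$ unless there is an item with a surcharge for which two particular agents compete. In that case we either return some items to the agent who values them most, or give the contested item to one competitor and use a two-agent procedure (Section~\ref{sec:two}). The result is existential; we make no claim about running time.

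Finally, additivity cannot be weakened to subadditivity: the price for three agents then rises to at least $7/4$ (Theorem~\ref{thm:sub}).

\subsection{Other Related Work}
The price of fairness goes back to Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}. Bu et al.~\cite{Bu} studied the complexity of maximizing welfare among EF1 allocations, and Celine and Suksompong~\cite{CS} bounded the welfare loss of variants of envy cycle elimination.

Our auction combines several known ideas. Certifying EF1 through item prices is due to Barman et al.~\cite{BKV}. Limiting what an item can earn to one budget appears in the spending-restricted equilibria of Cole and Gkatzelis~\cite{CG}. Bidding in small increments, and the role of overdemanded sets, come from the auctions of Demange et al.~\cite{DGS}. Our comparison of market welfare with optimal welfare is in the spirit of the analysis of proportional fairness in~\cite{BFT}.

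\section{A Lower Bound for $n$ Agents}\label{sec:n}
The lower bounds in~\cite{Bei,CKKK,KV} use a few specialists, each interested in her own block of items, and many agents who value all items equally. We keep the specialists, but let the other agents put almost all of their value on one common item.

\begin{theorem}\label{thm:n}
Let $n=kt+1$ for integers $k\ge1$ and $t\ge2$. For $n$ agents with additive three-valued valuations, the price of EF1 is at least $(k+1)t/(k+t)$. In particular, it is at least $(\sqrt n+1)/2$ if $n\ge4$ is a perfect square.
\end{theorem}

\begin{proof}
There are $n$ items: an item $z$ and $k$ blocks of $t$ items each. For $0<c<1/n$, let
\[
a=1-(n-1)c \qquad\text{and}\qquad b=\frac{1-(n-t)c}{t},
\]
so that $a>b>c$. Agent $i\le k$ has value $b$ for the items of block $i$. Every other agent has value $a$ for $z$. All remaining values are $c$.

If some agent receives two or more items, then another receives none and is not EF1 towards her. So an EF1 allocation gives each agent at most one item, and has welfare at most $a+kb+(n-k-1)c$. Since $\OPT\ge a+ktb$, letting $c\to0$ gives the bound $(1+k)/(1+k/t)$. For the last claim, take $k=\sqrt n-1$ and $t=\sqrt n+1$.
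\end{proof}

\section{Two Agents}\label{sec:two}
We will need to divide a subset of the items between two agents, whose totals for that subset may differ. The next lemma does so. The halving bound in it is from Li et al.~\cite[proof of Theorem~3.1]{Li}, and the repair step follows Bu et al.~\cite[Lemma~4.4]{Bu} and Li et al.~\cite[Proposition~3.2]{Li}. We give a proof because we also need guarantees for the individual agents.

\begin{lemma}\label{lem:two}
Let $i,j$ be agents and let $X,Y$ be disjoint sets of items such that $v_i(g)\ge v_j(g)>0$ for all $g\in X$ and $v_i(X)\ge v_i(Y)$. Put $\Delta=v_i(X)-v_j(X)$ and
\[
\varphi=\begin{cases}0&\text{if } v_j(X)\le v_j(Y),\\ \min\{1/2,\;1-v_j(Y)/v_j(X)\}&\text{otherwise.}\end{cases}
\]
There is a partition $(B_i,B_j)$ of $X\cup Y$ in which $i$ and $j$ are EF1 towards each other and
\[
v_i(B_i)+v_j(B_j)\ge v_i(X)+v_j(Y)-\varphi\Delta,\qquad v_i(B_i)\ge\Delta/2,\qquad v_j(B_j)\ge v_j(Y).
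\]
If $\varphi=0$, we can take $(B_i,B_j)=(X,Y)$.
\end{lemma}

\begin{proof}
The case $\varphi=0$ is immediate, so let $\varphi>0$ and write $D=v_i-v_j$. We first find $K\subseteq X$ with $D(K)\ge(1-\varphi)\Delta$ such that $j$ is EF1 towards $i$ when $B_i=K$ and $B_j=(X\setminus K)\cup Y$.
\begin{itemize}
\item If $\varphi=1/2$, sort $X$ by non-increasing $v_j$ and group consecutive items into pairs. Let $K$ contain an item with the larger $D$ from each pair, and the last item if it is unpaired. Agent $j$ values her item from each pair at least as much as the next item of $K$, so she has no envy once the first item of $K$ is removed.
\item If $\varphi<1/2$, sort $X$ by non-increasing $D/v_j$, and let $K$ be the shortest prefix with $v_j(K)\ge v_j(Y)$. Then $D(K)\ge\Delta\cdot v_j(K)/v_j(X)\ge(1-\varphi)\Delta$, and $j$ has no envy once the last item of $K$ is removed.
\end{itemize}
This partition has welfare $v_j(X\cup Y)+D(K)$ and satisfies the three inequalities.

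While $i$ is not EF1 towards $j$, do the following. Since $v_i(X)\ge v_i(Y)$, there is an item $g\in B_j\cap X$, and $v_i(B_j-g)>v_i(B_i)$. If $v_j(B_j-g)\ge v_j(B_i)$, move $g$ to $B_i$. Agent $j$ stays EF1 and keeps $Y$, and neither the welfare nor the value of $i$ decreases. Otherwise, give $B_j-g$ to $i$ and $B_i\cup\{g\}$ to $j$, and stop. Both agents gain, $j$ has no envy, and $i$ has none once $g$ is removed. The process terminates because every move shrinks $B_j$.
\end{proof}

\begin{remark}
The two-agent algorithm M2RR of~\cite{KV} is a version of round-robin, and its stated guarantee of $12/11$ does not hold for all ternary instances. Suppose that, up to scaling, seven items have values $(7,4)$ for the two agents and three items have values $(0,7)$. M2RR gives five items to each agent and has welfare $64$, while the optimum is $70>64\cdot12/11$. This concerns the algorithm and does not contradict the value $12/11$ for the price itself. None of our proofs relies on~\cite{KV}.
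\end{remark}

\section{Three Agents}\label{sec:three}
We begin with the lower bound, which is the case $k=1$, $t=2$ of Theorem~\ref{thm:n}. The instance has $v_1=(b,b,c)$ and $v_2=v_3=(c,c,a)$ with $c\to0$.

\begin{theorem}\label{thm:low3}
For three agents with additive three-valued valuations, the price of EF1 is at least $4/3$.
\end{theorem}

For the upper bound, we may assume that $m\ge3$ and that all values are positive. Indeed, add three worthless items and replace each $v_i(g)$ by $(1-\varepsilon)v_i(g)+\varepsilon/|M|$. If every perturbed instance has an EF1 allocation with welfare at least $\frac34\OPT$, then one allocation works along a sequence $\varepsilon\to0$. It also works in the limit, and after deleting the added items. We keep this assumption until the end of the proof of Theorem~\ref{thm:up3}.

\subsection{An Auction with Capped Prices}
In the auction (Algorithm~\ref{alg}), each agent $i$ has a \emph{level} $\alpha_i\ge0$, and her \emph{bid} for item $g$ is
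\[
\beta_i(g)=\begin{cases}v_i(g)/\alpha_i&\text{if } v_i(g)\le\alpha_i,\\ 1+v_i(g)-\alpha_i&\text{otherwise.}\end{cases}
\]
Bids are at most $2$, and they are continuous and decreasing in $\alpha_i$. Let $\pi(g)$ denote the bid of the agent who currently holds $g$. All functions on items are extended additively to sets. Agent $i$ is \emph{satisfied} if $\pi(A_i)\ge1$.

\begin{algorithm}[ht]
\caption{\textsc{Capped-Price-Auction}, with increment $0<\varepsilon<\min_{i,g}v_i(g)$}\label{alg}
Set $\alpha_i\gets2$ for all $i$, and give each item to a highest bidder\;
\While{some agent $i$ is not satisfied}{
\eIf{$\beta_i(g)=\pi(g)+\varepsilon$ for some $g\notin A_i$}{transfer $g$ to $i$\;}{decrease $\alpha_i$ continuously until $i$ is satisfied or such an item appears\;}
}
\end{algorithm}

Letting the increment tend to zero gives the following lemma, which holds for any $n\le m$. We call $p(g)$ the \emph{price} of $g$. An item is \emph{surcharged} if $q(g)>0$, and agent $i$ is \emph{tight} on $g$ if (E1) holds with equality.

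\begin{lemma}\label{lem:eq}
There are an allocation $\mathbf A$ of all items, levels $\alpha_i\ge0$, and functions $p:M\to[0,1]$ and $q:M\to\mathbb R_{\ge0}$ such that every surcharged item has price $1$ and:
\begin{enumerate}
\item[(E1)] $v_i(g)\le\alpha_ip(g)+q(g)$ for all $i$ and $g$, with equality if $g\in A_i$.
\item[(E2)] For each $i$, $p(A_i)\ge1$, and some $g_i\in A_i$ satisfies $p(A_i-g_i)\le1$ and $q(A_i-g_i)=0$.
\item[(E3)] For every nonempty set $Z$ of surcharged items, some agent who holds no item of $Z$ is tight on an item of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The auction maintains two invariants:
\begin{enumerate}
\item[(a)] $\beta_i(g)\le\pi(g)+\varepsilon$ for all $i$ and $g$;
\item[(b)] every nonempty $A_i$ contains an item $g$ with $\pi(A_i-g)\le1$.
\end{enumerate}
Invariant (a) holds because $\pi$ never decreases and an agent stops raising her bids when (a) becomes an equality. Invariant (b) holds because only unsatisfied agents receive items or raise bids, and they stop once satisfied.

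A decrease of $\alpha_i$ always stops before $0$, since at $\alpha_i=0$ all bids of $i$ would exceed $1+\varepsilon$. If $i$ holds an item, she becomes satisfied earlier. If she holds none, another agent holds two, one of which has $\pi(g)\le1$ by (b), so the transfer condition is met earlier. Each transfer raises some $\pi(g)\le2$ by $\varepsilon$, and each decrease either satisfies an agent or enables a transfer. Hence the auction terminates.

Choose a sequence $\varepsilon\to0$ along which the final allocation is constant and the final levels converge. In the limit, each item is held by a highest bidder, all agents are satisfied, and (b) holds. Set $p=\min\{\pi,1\}$ and $q=\pi-p$. Then (E1) restates $\beta_i(g)\le\pi(g)$, and (E2) follows from satisfaction and (b).

For (E3), take $\varepsilon$ in the sequence so small that every item of $Z$ ends with $\pi(g)>1+\varepsilon$. Only a transfer can raise $\pi(g)$ above $1$. The holder is then satisfied, so $\pi(g)$ stays fixed until $g$ is transferred again. Consider the last transfer of any item of $Z$, say of $z$ from agent $j$. Just before it, $\pi(z)>1$, so by (b) agent $j$ held no other item of $Z$. Thus she ends with no item of $Z$, and her final bid for $z$ is at least the final value of $\pi(z)$ minus $\varepsilon$. Passing to a subsequence with the same $j$ and $z$ proves (E3).
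\end{proof}

The allocation $\mathbf A$ is EF1, because
\begin{equation}\label{eq:ef1}
v_i(A_j-g_j)\le\alpha_i\le v_i(A_i)\qquad\text{for all } i,j.
\end{equation}

\subsection{An Item That Two Agents Value Highly}
An agent with value at least $1/2$ for her bundle envies nobody. We use this to handle one family of instances without prices.

\begin{lemma}\label{lem:heavy}
Let $\mathbf O$ be an optimal allocation for three agents. If $v_1(O_1)>1/2$ and some $z\in O_2$ has $v_3(z)\ge1/2$, then some EF1 allocation has welfare at least $\frac34\OPT$.
\end{lemma}

\begin{proof}
Let $x=v_1(O_1)$, $Y_2=O_2-z$ and $Y_3=O_3$. For $j\in\{2,3\}$, let $y_j=v_j(Y_j)$ and $\eta_j=1-v_j(z)\le1/2$. Put $\delta=\eta_3-\eta_2\ge0$ and $h=\max\{v_1(Y_2),v_3(Y_2)\}$. Then $\OPT=1-\eta_2+x+y_2+y_3$.

First give only $z$ to agent $2$. Apply Lemma~\ref{lem:two} to agents $i=1$ and $j=3$, with $X=\{g\ne z:v_1(g)\ge v_3(g)\}\supseteq O_1$ and $Y=(M-z)\setminus X$. The resulting allocation is EF1. With $H=v_1(X)+v_3(Y)\ge x+y_3+h$ we have $\Delta=H-\eta_3$, so its welfare is at least $1-\eta_2+(H+\eta_3)/2$. This is at least $\frac34\OPT$ unless
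\begin{equation}\label{eq:F}
3y_2+y_3>(1-x)+\eta_2+2\delta+2h,
\end{equation}
which we assume from now on.

For a choice of $\{j,\ell\}=\{2,3\}$, give $Y_\ell\cup\{z\}$ to agent $\ell$, and apply Lemma~\ref{lem:two} to agents $1$ and $j$ with $X=O_1$ and $Y=Y_j$. Let $d=v_j(O_1)\le\eta_j-y_j$. Then $\Delta=x-d\le1$ and $\OPT\ge x+v_j(M\setminus O_1)=1+\Delta$. The welfare is at least $\OPT-\delta_j-\varphi\Delta$, where $\delta_2=\delta$ and $\delta_3=0$. By removing $z$ from the bundle of $\ell$, we see that it suffices to choose $j$ such that
\begin{equation}\label{eq:need}
v_j(Y_\ell)\le y_j,\qquad v_1(Y_\ell)\le v_1(B_1),\qquad \delta_j+\varphi\Delta\le(1+\Delta)/4.
\end{equation}
Note that $v_1(B_1)\ge\Delta/2\ge(x-\eta_j+y_j)/2$.

\medskip\noindent{\bf Case 1: $y_3>2h$.}
Take $j=3$. Both $v_3(Y_2)$ and $v_1(Y_2)$ are at most $h<y_3/2$, and $v_1(B_1)\ge y_3/2$ because $x>\eta_3$. Also, $\varphi\Delta\le\Delta/2\le(1+\Delta)/4$. So \eqref{eq:need} holds.

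\medskip\noindent{\bf Case 2: $y_3\le2h$.}
Choose $j$ with $y_j\ge y_\ell$. By the optimality of $\mathbf O$, both $v_j(Y_\ell)$ and $v_1(Y_\ell)$ are at most $y_\ell\le y_j$. By \eqref{eq:F},
\begin{equation}\label{eq:F2}
3y_j-\eta_j>(1-x)+2\delta_j.
\end{equation}
We have $\delta_j<1/4$: for $j=2$, \eqref{eq:F2} and $y_2\le\eta_2$ give $\delta<\eta_2$, while $\delta+\eta_2\le1/2$. If $\varphi=0$, then $B_1=O_1$ and \eqref{eq:need} holds.

If $\varphi>0$, then $y_j<d\le\eta_j-y_j$, so $2y_j<\eta_j\le1/2$. By \eqref{eq:F2}, $1-x<y_j<1/4$. Hence $x-\eta_j>1/4>y_j$, and so $v_1(B_1)\ge y_j$. Moreover,
\[
\frac12-\varphi\ge\frac{2y_j-d}{2d}\ge\frac{3y_j-\eta_j}{2d}\ge\delta_j .
\]
Therefore $\delta_j+\varphi\Delta\le\delta_j(1-\Delta)+\Delta/2\le(1+\Delta)/4$, and \eqref{eq:need} holds again.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:up3}
Every instance with three agents and normalized additive valuations has an EF1 allocation with welfare at least $\frac34\OPT$. Hence the price of EF1 for three agents is exactly $4/3$, both for additive and for additive three-valued valuations.
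\end{theorem}

\begin{proof}
Take $\mathbf A,(\alpha_i),p,q$ from Lemma~\ref{lem:eq}, and name the agents so that $\alpha_1\ge\alpha_2\ge\alpha_3$. Write $\alpha=\alpha_3$ and $e_j=\alpha_j-\alpha$. Define the \emph{base value} $\mu=\alpha p+q$, and let $T=\mu(M)$. By (E1), $v_j\le\mu+e_jp$, with equality on $A_j$. In particular $v_3\le\mu$, so $T\ge1$.

Let $\mathbf O$ be the optimal allocation that gives each item to the lowest-indexed agent among those who value it most. Agent $j$ values each item of $A_j$ at least as much as any agent with a higher index does. Thus $A_1\subseteq O_1$, $A_2\subseteq O_1\cup O_2$ and $O_3\subseteq A_3$. Put
\[
s_j=p(A_j)\in[1,2],\qquad t_j=p(O_j),\qquad \mu_j=\mu(O_j)\ge\alpha t_j .
\]
For $j\in\{1,2\}$, let $d_j=t_j-s_j$ be the net price of the items that $j$ loses relative to $\mathbf O$. With $\chi=p(A_2\cap O_1)$ and $\sigma_j=p(A_3\cap O_j)$, we have
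\begin{equation}\label{eq:d}
d_1=\chi+\sigma_1,\qquad d_2=\sigma_2-\chi,\qquad d_1+d_2+t_3=s_3\le2.
\end{equation}
Also let $w_j=v_j(O_j)-\mu_j$. Every item is worth at least its base value to its holder in $\mathbf A$, so
\[
0\le w_j\le\min\{e_jt_j,\;1-\mu_j\}.
\]
Now $\SW(\mathbf A)=T+e_1s_1+e_2s_2$ and $\OPT=T+w_1+w_2$. Hence
\[
\Phi:=4\,\SW(\mathbf A)-3\,\OPT=T+\sum_{j=1}^2(4e_js_j-3w_j),
\]
and $\mathbf A$ is the required allocation whenever $\Phi\ge0$.

Define $\kappa_j=(3d_j-s_j)/t_j$ if $3d_j>s_j$, and $\kappa_j=0$ otherwise. From $w_j\le e_jt_j$ we get two bounds that we use throughout:
\[
4e_js_j-3w_j\ge-\kappa_jw_j\qquad\text{and}\qquad 4e_js_j-3w_j\ge e_j(s_j-3d_j).
\]
When $d_j\ge0$, the inequality $(d_j-s_j)^2\ge0$ gives $\kappa_j\le d_j/s_j\le d_j$. So, by \eqref{eq:d},
\begin{equation}\label{eq:sum}
\kappa_2>0\quad\Longrightarrow\quad\kappa_1+\kappa_2\le2-t_3 .
\end{equation}

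\medskip\noindent{\bf Case 1: $d_1\le s_1$.}
Here $\kappa_1\le1$. If $O_3$ contains a surcharged item, then $t_3\ge1$, so $\kappa_1+\kappa_2\le1$ by \eqref{eq:sum} and $\Phi\ge T-1\ge0$. We may therefore assume that $\mu_3=\alpha t_3$.

Suppose that $e_2\ge\alpha/2$. We have $w_1+w_2\le2-\mu_1-\mu_2\le T+\mu_3$. We use this bound for one of the three copies of $w_1+w_2$ in $\Phi$, and $w_j\le e_jt_j$ for the other two. Since $e_1\ge e_2$ and $s_1\ge d_1$,
\[
\Phi\ge2e_1(s_1-d_1)+2e_2(s_2-d_2)-\mu_3\ge2e_2(2-d_1-d_2)-\mu_3\ge(2e_2-\alpha)t_3\ge0.
\]
Suppose instead that $e_2<\alpha/2$. From $w_1\le T-\mu_1$ we get
\[
\Phi\ge\mu_1+(1-\kappa_1)(T-\mu_1)-e_2(3d_2-1).
\]
If $d_2\le1$, this is at least $\mu_1-\alpha\ge0$. If $d_2>1$, then $\kappa_1\le d_1<1$, $T-\mu_1\ge\mu_2\ge2\alpha$ and $3d_2-1\le5-3d_1$. Thus
\[
\Phi\ge\alpha(1+d_1)+2\alpha(1-d_1)-\tfrac{\alpha}{2}(5-3d_1)=\tfrac\alpha2(1+d_1)\ge0.
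\]

\medskip
In the remaining cases $d_1>s_1$. Write $d_1=(1+u)s_1$ with $u>0$, and $s_2=1+r$ with $r\in[0,1]$. Then $\kappa_1=(2+3u)/(2+u)$ and $t_1\ge2+u$, so
\[
\mu_1=\alpha(2+u)+Q\qquad\text{for some } Q\ge0.
\]
As $d_1\ge1+u$, \eqref{eq:d} gives
\begin{equation}\label{eq:u}
d_2+t_3\le1-u,\qquad t_2+t_3\le2+r-u,\qquad 3d_2-s_2\le2-3u-r.
\end{equation}
In particular, $\kappa_2>0$ implies $3u+r<2$.

\medskip\noindent{\bf Case 2: $d_1>s_1$ and every surcharged item is in $O_1$.}
Now $\mu_2=\alpha t_2$ and $\mu_3=\alpha t_3$. From $w_j\le T-\mu_j$ we get
\[
\Phi\ge(1-\kappa_2)\mu_1-\frac{2u}{2+u}\,\alpha(t_2+t_3)-\kappa_2\alpha t_3 .
\]
If $\kappa_2=0$, then by \eqref{eq:u},
\[
\Phi\ge\alpha\Big(2+u-\frac{2u(3-u)}{2+u}\Big)=\alpha\,\frac{3u^2-2u+4}{2+u}\ge0.
\]
If $\kappa_2>0$, then $1-\kappa_2\ge1-d_2/s_2\ge(r+u+t_3)/(1+r)$. Since $\mu_1\ge2\alpha$,
\[
\Phi\ge\alpha\Big(\frac{2(r+u+t_3)}{1+r}-u(2+r)-t_3\Big)\ge\frac{\alpha r\,(2-u(3+r))}{1+r}\ge0,
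\]
where the last step uses $u(3+r)\le(2-r)(3+r)/3\le2$.

\medskip\noindent{\bf Case 3: $d_1>s_1$ and some surcharged item is outside $O_1$.}
Let $Z$ be the set of these items. They lie in $A_2\cup A_3$, and each bundle contains at most one of them by (E2). Agent $1$ is not tight on any of them, since such an item would belong to $O_1$. By (E3), it follows that $Z=\{z\}$ is a single item, on which both agents $2$ and $3$ are tight. Hence
\[
z\in O_2,\qquad v_3(z)=\mu(z),\qquad v_2(z)=\mu(z)+e_2 .
\]
Also $d_1\le s_2+s_3-p(z)\le3$, so $u\le2$ and $\kappa_1\le2$. Together with \eqref{eq:sum}, this gives $\kappa_1+\kappa_2\le2$. We assume that $\Phi<0$ and find another allocation.

If $\mu(z)\ge1/2$, then $w_2\le1/2$, and $\Phi<0$ implies $\kappa_1w_1>1-\kappa_2/2\ge\kappa_1/2$. Thus $v_1(O_1)\ge w_1>1/2$, and Lemma~\ref{lem:heavy} applies. So assume that $\mu(z)<1/2$, and let $R=\mu(M-z)=\mu_1+\alpha(t_2+t_3-1)$. By \eqref{eq:u},
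\begin{equation}\label{eq:R}
T/2\le T-1/2<R\le\alpha(3+r)+Q.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
T-\kappa_1w_1\ge\kappa_1\mu_1-(\kappa_1-1)T\ge\alpha F+(2-\kappa_1)Q,
\quad\text{where } F=2+3u-\frac{4u(3+r)}{2+u}.
\end{equation}
If $u\le2/3$, then $(2+u)F\ge(2-3u)(2-u)\ge0$. If $u\ge2/3$ and $r+3u\le3$, then $(2+u)F\ge(3u-2)(5u-2)\ge0$. Therefore
\begin{equation}\label{eq:window}
F<0\quad\Longrightarrow\quad u>2/3\ \text{ and }\ r+3u>3.
\end{equation}

\medskip\noindent{\bf Case 3a: $\kappa_2>0$.}
Here $u<2/3$, so $F\ge0$. We claim that
\begin{equation}\label{eq:room}
s_2+\sigma_2<2\qquad\text{and}\qquad\sigma_1+t_3\ge1.
\end{equation}
Suppose not, and let $\lambda=(3d_2-s_2)/(s_2+\sigma_2)$. Since $s_2+\sigma_2=t_2+\chi$, we have $0<\lambda\le\kappa_2$. We first show that
\begin{equation}\label{eq:lambda}
\sigma_1+t_3\le1+r\qquad\text{and}\qquad\lambda\le(2-3u-r)/2.
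\end{equation}
If $s_2+\sigma_2\ge2$, the first inequality follows from $\sigma_1+t_3\le2-\sigma_2$ and the second from \eqref{eq:u}. Otherwise $\sigma_1+t_3<1$, so $\chi=d_1-\sigma_1>u$ and
\[
\lambda=3-\frac{4s_2+3\chi}{s_2+\sigma_2}\le\frac{2-3u-4r}{2}.
\]
This proves \eqref{eq:lambda}.

Let $\nu=T-\mu_2-\mu(A_2\cap O_1)$. Since $\mu_3=\alpha t_3$ and $1+u\le\chi+\sigma_1$,
\[
\nu\le\mu_1-\alpha\chi+\alpha t_3\le\alpha(1+\sigma_1+t_3)+Q\le\alpha(2+r)+Q.
\]
The normalization of agent $2$ gives $v_2(O_2)+v_2(A_2\cap O_1)\le T$, that is, $w_2+e_2\chi\le\nu$. As $e_2\ge w_2/t_2$, this yields $w_2/t_2\le\nu/(t_2+\chi)$, and hence $\kappa_2w_2\le\lambda\nu$. By \eqref{eq:main} and \eqref{eq:lambda},
\[
\Phi\ge\alpha\Big(F-\frac{(2-3u-r)(2+r)}{2}\Big)+(2-\kappa_1-\lambda)Q.
\]
The coefficient of $Q$ is nonnegative. The coefficient of $\alpha$ equals
\[
6u+\frac{3ur}{2}+\frac{r^2}{2}-\frac{4u(3+r)}{2+u}\ \ge\ \frac{r^2-ur+6u^2}{2+u}\ \ge\ 0.
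\]
This contradicts $\Phi<0$ and proves \eqref{eq:room}.

By \eqref{eq:room}, $\sigma_2<1$, so $z\in A_2$. Move the items of $A_3\cap O_2$ to agent $2$. Her new bundle, without $z$, has price $s_2+\sigma_2-1<1$ and contains no surcharged item. Agent $3$ keeps a subset of $A_3$ of price $\sigma_1+t_3\ge1$. So the new allocation still satisfies \eqref{eq:ef1} and is EF1. Agent $2$ now holds all of $O_2$, so the new welfare $W$ is at least $T+e_1s_1+w_2$. By \eqref{eq:main},
\[
4W-3\,\OPT\ge T+4e_1s_1-3w_1\ge T-\kappa_1w_1\ge0.
\]

\medskip\noindent{\bf Case 3b: $\kappa_2=0$.}
Now $\Phi<0$ implies $\kappa_1w_1>T$. Thus $w_1>1/2$, and $F<0$ by \eqref{eq:main}. By \eqref{eq:window}, we have $2/3<u\le2$ and $r+3u>3$. We will show that agent $2$ is EF1 when she holds $z$ alone, and then divide the other items by Lemma~\ref{lem:two}.

Let $\zeta=T-1\ge0$. From $0>\Phi\ge T-\kappa_1(1-\mu_1)+e_2(s_2-3d_2)$ we obtain
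\[
(2+3u)\alpha+\kappa_1Q+(s_2-3d_2)e_2+\zeta<\frac{2u}{2+u}.
\]
Multiply this by $(2+u)/(2u)\ge1$. The coefficient of $\alpha$ becomes $4+2/u+3u/2\ge4+2\sqrt3>22/3$, and that of $Q$ becomes $(2+3u)/(2u)\ge2$. For the coefficient of $e_2$, the bound $d_2\le2-(1+u)s_1$ gives
\[
s_2-3d_2\ge(r+3u-2)+3(s_1-1)\ge\max\{1,3u-2\}+3(s_1-1).
\]
By considering $u\le1$ and $u\ge1$ separately, we see that $\max\{1,3u-2\}\cdot(2+u)/(2u)\ge3/2$. So the coefficient of $e_2$ is at least $3s_1/2$. This gives the first inequality below, and the second follows from \eqref{eq:R}:
\begin{equation}\label{eq:pair}
\tfrac{22}{3}\alpha+2Q+\tfrac32s_1e_2+\zeta<1,\qquad\qquad 8\alpha+2Q>1+2\zeta.
\end{equation}
Subtracting $1/2$ times the second from $3/2$ times the first, and using $\frac94s_1\ge s_1+1$, we get
\begin{equation}\label{eq:c1}
7\alpha+2Q+(s_1+1)e_2<1.
\end{equation}
Subtracting the second from the first gives $3\zeta+\frac32e_2<\frac23\alpha$. As $\alpha<3/22$,
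\begin{equation}\label{eq:c2}
3\zeta+3e_2<2/11.
\end{equation}

Let $j\in\{2,3\}$ be the agent who does not hold $z$ in $\mathbf A$, and let $g=g_j$ be as in (E2). Then $\mu(g)\ge\alpha(s_j-1)$ and $p(M-z-g)\le s_1+2$. Also $t_2+t_3=s_2+s_3-d_1\le s_j+1-u$, so $R\le\alpha(2+s_j)+Q$. Hence $2R-\mu(g)\le7\alpha+2Q$. Since $v_2(z)\ge1-R+e_2$, \eqref{eq:c1} yields
\[
v_2(M-z-g)-v_2(z)\le2R-\mu(g)+(s_1+1)e_2-1<0.
\]
So if agent $2$ holds only $z$, she is EF1 towards any bundle contained in $M-z$.

Give only $z$ to agent $2$, and apply Lemma~\ref{lem:two} to agents $1$ and $3$ with $X=O_1$ and $Y=(M-z)\setminus O_1$. The lemma applies because $v_1(O_1)\ge w_1>1/2$, and the resulting allocation is EF1. Since $\Delta=v_1(O_1)-v_3(O_1)\ge w_1$, its welfare is
\[
W\ge v_2(z)+v_3(M-z)+\Delta/2\ge1+e_2+w_1/2.
\]
By \eqref{eq:u}, $w_2\le e_2t_2\le\frac73e_2$. By \eqref{eq:pair}, $\mu_1\ge\frac23(4\alpha+Q)>\frac13$, so $w_1<\frac23$. Using $\OPT=1+\zeta+w_1+w_2$ and \eqref{eq:c2}, we conclude that
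\[
4W-3\,\OPT\ge1-w_1-3\zeta-3e_2>\tfrac13-\tfrac2{11}>0.
\]
All cases are now covered. The second claim of the theorem follows from Theorem~\ref{thm:low3}.
\end{proof}

\subsection{Subadditive Valuations}
A monotone valuation $v$ with $v(\varnothing)=0$ is \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$ for all bundles $S,S'$. For many agents, such valuations have the same asymptotic price of EF1 as ternary ones~\cite{BBS,KV}. For three agents, they are strictly worse than all additive valuations.

\begin{theorem}\label{thm:sub}
For three agents with normalized subadditive valuations, the price of EF1 is at least $7/4$.
\end{theorem}

\begin{proof}
There are nine items, which include two disjoint sets $S_1$ and $S_2$ of four items each. For $i\in\{1,2\}$, let $f_i(S)$ be $0$ if $S$ is empty, $1$ if $S\supseteq S_i$, and $1/2$ otherwise. Let $f_3(S)=\lceil|S|/3\rceil/3$. For $0<\varepsilon<1$, the valuations $v_i(S)=(1-\varepsilon)f_i(S)+\varepsilon|S|/9$ are normalized and subadditive.

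Every agent strictly prefers any bundle of at least three items to any bundle of at most two. If some agent receives four or more items, then another receives at most two and is not EF1 towards her. So all bundles in an EF1 allocation have at most three items, and its welfare is at most $\frac43(1-\varepsilon)+\varepsilon$. Giving $S_1$ to agent $1$, $S_2$ to agent $2$ and the last item to agent $3$ yields welfare $\frac73(1-\varepsilon)+\varepsilon$. The bound follows as $\varepsilon\to0$.
\end{proof}

\end{document}
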